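# Mixing Times of Gibbs Samplers for the Hierarchical Pitman–Yor Process with Many Samples from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs samplers for the table counts of the hierarchical Pitman–Yor process when the dishes are observed. The data are $R\to\infty$ samples of a fixed size $n$, generated by the model with an arbitrary non-degenerate discrete base measure. Suppose that the discount $\beta$ and the mass $\theta>0$ satisfy $0<\beta\le5/7$, or $0<\beta\le4/5$ and $\theta>\beta$. We prove that the conditional and doubly conditional samplers mix in $O(\log R)$ sweeps from every initial state. The conditional sampler has a cutoff at an explicit multiple of $\log R$, and the multiplier is of order $n^\beta$. Under the same assumptions, unbiased estimators based on coupled chains have expected cost $O(R\log R)$. The proof rests on the convexity of a negative power of the Pitman–Yor likelihood. For every $\beta\in(0,1)$ we also prove rapid convergence from a data-driven start when the data come from the prior, and we exhibit atypical data on which mixing takes exponential time.

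**Keywords:** Bayesian nonparametrics, cutoff, Gibbs sampling, hierarchical Pitman–Yor process, mixing time, unbiased Monte Carlo estimation.

## 1 Introduction

The hierarchical Pitman–Yor process (Teh, 2006; Teh et al., 2006) is a standard prior for related discrete distributions, used in language modeling and in species sampling. Its predictive probabilities depend on latent table counts, which are usually imputed by Gibbs sampling. Bacallado et al. (2021), noting that the convergence of these chains is hard to assess, constructed a perfect sampler. In their experiments it rarely terminated once the discount exceeded $0.5$. Their Gibbs samplers, by contrast, appeared to converge in about twenty sweeps from extreme initial states, on 900 microbiome samples and with a discount of $0.7$. Diagnostics cannot tell rapid mixing from confinement to one mode. In this paper we prove rapid mixing for many samples of fixed size drawn from the model, over a range of parameters that includes this one.

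### 1.1 The hierarchical Pitman–Yor process

Fix $\beta\in(0,1)$, $\beta_0\in[0,1)$, $\theta,\theta_0>0$ and $n\ge2$, and put $\alpha=\theta/\beta$. Let $\mu\sim PY(\nu,\theta_0,\beta_0)$ with $\nu$ nonatomic. Given $\mu$, let $\mu_1,\dots,\mu_R$ be independent $PY(\mu,\theta,\beta)$. We observe a sample $y_r$ of size $n$ from each $\mu_r$. In the Chinese restaurant franchise, the $n$ customers of restaurant $r$ sit at tables, each table receives an independent dish from $\mu$, and $y_r$ lists the dishes eaten.

Label the dishes by a countable set $\mathcal D$. For $y\in\mathcal D^n$, let $n_i$ be the multiplicity of dish $i$, and write $i\in y$ if $n_i>0$. A vector $k$ of table counts for $y$ has $1\le k_i\le n_i$ for $i\in y$ and $k_i=0$ otherwise. Let $|k|=\sum_ik_i$. If the base measure has weights $d$, one restaurant produces $(y,k)$ with probability

$$p_d(y,k)=\frac{(\theta)_{|k|\uparrow\beta}}{(\theta)_{n\uparrow1}}\prod_{i\in y}f(n_i,k_i)\,d_i^{k_i}.\tag{1.1}$$

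Here $(x)_{m\uparrow a}=\prod_{j=0}^{m-1}(x+ja)$, and $f$ is defined by $f(1,1)=1$, $f(m,k)=0$ for $k\notin\{1,\dots,m\}$, and

$$f(m+1,k)=f(m,k-1)+(m-k\beta)f(m,k).\tag{1.2}$$

See Pitman (2006, Chapter 3). The likelihood of a restaurant is $L_y(d)=\sum_kp_d(y,k)$. After cancelling $\prod_{i\in y}d_i$, the conditional law $p_d(k\mid y)=p_d(y,k)/L_y(d)$ is defined for all $d\in[0,1]^{\mathcal D}$.

For an array $\mathbf k=(k_{r,i})$ with rows $k_r$, put $c_i=\sum_rk_{r,i}$ and $K=\sum_ic_i$. The target is the posterior

$$\pi(\mathbf k)\propto\frac{\prod_i(1-\beta_0)_{c_i-1\uparrow1}}{(\theta_0)_{K\uparrow1}}\prod_r\Big[(\theta)_{|k_r|\uparrow\beta}\prod_{i\in y_r}f(n_{r,i},k_{r,i})\Big],$$

where the first product runs over the $I$ observed dishes.

### 1.2 Gibbs sampling algorithms

We consider the algorithms in Section 2.1 of Bacallado et al. (2021). A sweep of an *augmented sampler* first draws the weights of the observed dishes, and the remaining mass, from

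$$\big((d_i)_i,\,d_+\big)\mid\mathbf k\ \sim\ \mathrm{Dirichlet}\big((c_i-\beta_0)_i,\ \theta_0+I\beta_0\big).\tag{1.3}$$

We set $d_i=0$ for unobserved dishes. The sweep then updates the rows independently, by a kernel $Q_{y_r,d}$ that preserves $p_d(\cdot\mid y_r)$. There are three versions:

i) the *conditional* sampler draws the row from $p_d(\cdot\mid y_r)$;

ii) the *entrywise conditional* sampler redraws its entries one at a time, in a fixed order;

iii) the *doubly conditional* sampler draws $g_r\sim\mathrm{Gamma}(\alpha+|k_r|,1)$, and then draws the entries independently with probabilities proportional to $f(n_{r,i},k)(\beta g_rd_i)^k$.

The random-scan *collapsed* sampler redraws a uniformly chosen nonzero entry from its full conditional under $\pi$. One of its sweeps consists of as many steps as there are nonzero entries. For fixed $n$, a sweep of any of these samplers costs $O(R)$ operations.

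### 1.3 Contributions

Our main result assumes that $\beta\le5/7$, or that $\beta\le4/5$ and $\theta>\beta$. For data from the model, with $n$ fixed and $R\to\infty$, it shows that all three augmented samplers mix in $O(\log R)$ sweeps from any state. For the conditional sampler it identifies the leading constant, which grows like the expected number of tables in one restaurant. In this regime the Gibbs samplers therefore have no transition at $\beta=1/2$, although their speed does depend on $\beta$ through the factor $n^\beta$.

The closest earlier work is by Ascolani and Zanella (2024). They bound mixing times for hierarchical models as the number of groups grows, from a warm start and with a global parameter of fixed dimension. Here the dimension of $d$ is unbounded, some of its coordinates are informed by a single customer, and the start is arbitrary. Lijoi et al. (2020) and Catalano and Del Sole (2025) ease the computation by modifying the prior, whereas we analyze the existing model and algorithms. We are not aware of earlier mixing time bounds for these samplers.

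An arbitrary start requires global information about the posterior, which can be multimodal for every $\beta>0$. We obtain it from a theorem of Ball (1988) in convex geometry. Although $L_y$ need not be log-concave, we show that $L_y^{-\beta/\theta}$ is convex when $\beta\le4/5$. This property and a variant of it exclude spurious stationary points of the expected log-likelihood.

The dynamical part of the proof adapts several known ideas. These are the link between Gibbs sampling and the fraction of missing information (Dempster et al., 1977; Liu et al., 1994; Sahu and Roberts, 1999), the free energy of Neal and Hinton (1998), and the coupling analysis of mean-field chains (Levin et al., 2010).

Section 2 states the results. Section 3 proves the convexity property, Section 4 analyzes the Markov chains, and Section 5 discusses what remains open.

## 2 Convergence of the Gibbs samplers

Let $d^*$ be a probability vector on $\mathcal D$ with positive entries, where $2\le|\mathcal D|\le\infty$. Put $p^*=p_{d^*}$ and $P^*(y)=L_y(d^*)$. Let $P_R$ be the empirical law of $y_1,\dots,y_R$. An unmarked norm $\|\cdot\|$ is the $\ell^1$ norm. We use two assumptions.

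**(A)** Either $\beta\le5/7$, or $\beta\le4/5$ and $\theta>\beta$.

**(B)** $\|P_R-P^*\|\to0$ as $R\to\infty$.

By the strong law and Scheffé's lemma, (B) holds almost surely if the data come from a base measure with weights $d^*$. In particular it holds almost surely under the prior, with $d^*$ the weights of $\mu$. It is unaffected by arbitrary changes to $o(R)$ of the samples.

### 2.1 Mixing from an arbitrary start

For a bounded sequence $u$, let $S_u=\sum_ik_iu_i$. With moments taken under $p^*$, define

$$\kappa=\mathbb E|k|=\frac\theta\beta\left[\frac{(\theta+\beta)_{n\uparrow1}}{(\theta)_{n\uparrow1}}-1\right],\qquad\rho=\sup_u\frac{\mathbb E\,\mathrm{Var}(S_u\mid y)}{\mathrm{Var}(S_u)},$$

where the supremum is over bounded $u\ne0$ with $\sum_id_i^*u_i=0$. Since tables receive independent dishes, such $u$ satisfy $\mathbb ES_u=0$ and $\mathrm{Var}(S_u)=\kappa\sum_id^*_iu_i^2$. Thus $\rho$ is the largest fraction of the information about $d$ that is lost by hiding the tables.

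Let $t_{\rm mix}(\varepsilon)$ be the least number of sweeps after which the chain is within $\varepsilon$ of $\pi$ in total variation, for every initial array. The relaxation time is the inverse spectral gap, measured in sweeps.

**Theorem 2.1.** *Assume (A) and (B), fix $\varepsilon\in(0,1)$, and let $R\to\infty$.*

*(i) The conditional sampler satisfies*
$$t_{\rm mix}(\varepsilon)=(1+o(1))\,\frac{\log R}{2\log(1/\rho)}.$$

*(ii) Each augmented sampler satisfies $t_{\rm mix}(\varepsilon)=O(\log R)$. Moreover, let $\tau$ be the meeting time of two copies under the coupling of Section 4.1. There is a constant $C$ such that, for large $R$ and all pairs of initial arrays,*
$$\Pr\big(\tau>j\lceil C\log R\rceil\big)\le2^{-j},\qquad j\ge1.$$

*(iii) The conditional, doubly conditional and random-scan collapsed samplers have relaxation times bounded in $R$.*

Constants may depend on $n$, $d^*$ and the four parameters. The leading term in (i) does not depend on $\varepsilon$, which is the cutoff phenomenon. Its size is given by the next result, which does not need (A).

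**Proposition 2.2.** *We have $0<\rho<1$. There is $c=c(\theta,\beta,d^*)>0$ such that, for all $n\ge2$,*
$$c\,\kappa\ \le\ \frac1{1-\rho}\ \le\ \frac{\theta+\beta+n(1-\beta)}{n(\theta+1)}\,\kappa .$$
*In particular $1/\log(1/\rho)$ is of order $n^\beta$ as $n\to\infty$.*

*Proof.* Since $\mathrm{Var}(k_i\mid y)>0$ for $y=(i,\dots,i)$, we have $\rho>0$. Normalize $u$ by $\sum d_i^*u_i^2=1$, and let $\bar u$ be the average of $u$ over the $n$ customers. Then $\mathrm{Cov}(S_u,\bar u)=1$. Two customers share a table with probability $(1-\beta)/(\theta+1)$, so
$$\mathrm{Var}(\bar u)=\frac{\theta+\beta+n(1-\beta)}{n(\theta+1)}.$$
The Cauchy–Schwarz inequality gives $\mathrm{Var}\,\mathbb E(S_u\mid y)\ge1/\mathrm{Var}(\bar u)$, which is the upper bound.

For the lower bound, call two of the dishes $1$ and $2$, and take $u_i=\mathbb 1(i=1)-d_1^*$. Then $\mathrm{Var}\,\mathbb E(S_u\mid y)$ is the Fisher information in $y$ about $s$, at $s=0$, when the base weights are proportional to $a=(e^sd_1^*,d_2^*,\dots)$.

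Let $Z_i$ be independent with Laplace transforms $\exp(-a_it^\beta)$. After their joint law is tilted by $(\sum Z_i)^{-\theta}$, the vector $Z/\sum Z_i$ has the law of the weights of $\mu_r$ (Pitman and Yor, 1997). By Kanter (1975), before tilting we may write $Z_1=(V/E)^{(1-\beta)/\beta}$. Here $V$ has a fixed law and $E$ is an independent exponential variable of rate $a_1^{1/(1-\beta)}$.

The tilted laws of $(V,E,Z_2,\dots)$ thus form an exponential family with statistic $E$. Its information is finite, because the tilt is at most $Z_2^{-\theta}$, which is integrable and independent of $E$. The sample $y$ is obtained from these variables by a kernel that does not involve $s$. Hence its information is bounded uniformly in $n$, while $\mathrm{Var}(S_u)=\kappa d_1^*(1-d_1^*)$. Finally, $\kappa$ is of order $n^\beta$. ∎

For $\theta=1$ and $n=1000$, the upper bound is below $5$ when $\beta=0.1$ and below $30$ when $\beta=0.7$. These are the settings of the convergence diagnostics in Bacallado et al. (2021).

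### 2.2 Unbiased estimation

Start two copies of an augmented sampler at the same array, advance the first by one sweep, and couple them thereafter. Let $\tau$ be the first $t\ge1$ with $\mathbf k_t=\mathbf k'_{t-1}$. The estimator of Glynn and Rhee (2014), in the form of Jacob et al. (2020), is
$$\hat h=h(\mathbf k_0)+\sum_{t=1}^{\tau-1}\big[h(\mathbf k_t)-h(\mathbf k'_{t-1})\big].$$

**Corollary 2.3.** *Under (A) and (B), for large $R$, the estimator $\hat h$ is unbiased for $\mathbb E_\pi h$. Its variance is $O(\|h\|_\infty^2\log^2R)$, and simulating the chains takes $O(R\log R)$ expected operations.*

*Proof.* All partial sums are bounded by $2\tau\|h\|_\infty$, and their expectations telescope. Apply Theorem 2.1(ii) and dominated convergence. ∎

### 2.3 The role of the assumptions

Assumption (A) can be removed by choosing the initial state.

**Theorem 2.4.** *Let $\beta\in(0,1)$ and $\theta>0$ be arbitrary, and let the data come from the prior, with $n$ fixed. Let $\hat d$ be the pooled dish frequencies. Start any augmented sampler from independent rows with laws $p_{\hat d}(\cdot\mid y_r)$. If $t_R/\log R\to\infty$, the total variation distance from $\pi$ after $t_R$ sweeps tends to zero in probability.*

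Some assumption on the data, however, is necessary in Theorem 2.1.

**Proposition 2.5.** *For every $\beta\in(0,1)$ and $\theta>0$ there is an $n$ with the following property. Suppose that $R/2$ restaurants serve only dish $1$ and the other $R/2$ serve only dish $2$. Then the three samplers in Theorem 2.1(iii) have relaxation time at least $e^{cR}$, for some $c>0$ and all large even $R$.*

## 3 Convexity of the likelihood of a restaurant

Put $F_m(z)=\sum_kf(m,k)(\beta z)^k$. Since $(\theta)_{k\uparrow\beta}=\beta^k\Gamma(\alpha+k)/\Gamma(\alpha)$, we have

$$L_y(d)=\frac1{\Gamma(\alpha)(\theta)_{n\uparrow1}}\int_0^\infty g^{\alpha-1}e^{-g}\prod_{i\in y}F_{n_i}(gd_i)\,\mathrm dg.\tag{3.1}$$

This is the augmentation behind the doubly conditional sampler. We will read it as an integral of a log-concave function along a ray. The induction in the next lemma is of the type introduced by Kurtz (1972). Ferreira and Simon (2024) study a continuous analogue, the log-concavity of the Wright function.

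**Lemma 3.1.** *For every $m\ge1$, the function $F_m$ is log-concave on $(0,\infty)$ if $\beta\le4/5$, and $F_m(z)/z$ is log-concave if $\beta\le5/7$.*

*Proof.* Take $e=0$ in the first case and $e=1$ in the second. Put $T_k=(k-e)!\,f(m,k)$ for $1\le k\le m$, and $T_k=0$ otherwise. We first show that $(T_k)$ is log-concave.

This is trivial for $m\le2$. For $m=3$ the values of $f$ are $(1-\beta)(2-\beta)$, $3(1-\beta)$ and $1$. The required inequality is then $\beta\le4/5$ when $e=0$, and $\beta\le5/7$ when $e=1$. For $m=4$ and $e=0$ the sequence is
$$(1-\beta)(2-\beta)(3-\beta),\quad2(1-\beta)(11-7\beta),\quad36(1-\beta),\quad24.$$
The two inequalities reduce to $67-109\beta+40\beta^2\ge0$ and $20\beta\le16$, and both hold for $\beta\le4/5$.

In every remaining step from $m$ to $m+1$ we have $\beta\le m/(m+1)$. By (1.2) the next row is $T'_k=a_kT_k+b_kT_{k-1}$, where $a_k=m-k\beta$ and $b_k=k-e$ are nonnegative for $1\le k\le m+1$. The induction hypothesis gives
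$$T_{k-1}T_{k+1}\le T_k^2,\qquad T_{k-2}T_k\le T_{k-1}^2,\qquad T_{k-2}T_{k+1}\le T_{k-1}T_k.$$
Therefore, for $2\le k\le m$,
$$\begin{aligned}(T'_k)^2-T'_{k-1}T'_{k+1}\ge{}&(a_k^2-a_{k-1}a_{k+1})T_k^2+(b_k^2-b_{k-1}b_{k+1})T_{k-1}^2\\&+(2a_kb_k-a_{k-1}b_{k+1}-a_{k+1}b_{k-1})T_kT_{k-1}\\={}&(\beta T_k-T_{k-1})^2\ge0.\end{aligned}$$

Up to scaling, each function in the lemma is now of the form $G(z)=\sum_jw_jz^j/j!$, where $(w_j)$ is log-concave and its support is an interval starting at $0$ or $1$. Let $N$ take the value $j$ with probability proportional to $w_jz^j/j!$. Then
$$\frac{G'(z)}{G(z)}=\frac{w_1\mathbb 1(w_0=0)}{G(z)}+\mathbb E\,\frac{w_{N+1}}{w_N}.$$
The ratio $w_{j+1}/w_j$ is nonincreasing, and $N$ is stochastically increasing in $z$. Both terms are therefore nonincreasing in $z$. ∎

We use the following theorem of Ball (1988), in the form given by Brazitikos et al. (2014, Theorem 2.5.5). If $G:\mathbb R^m\to[0,\infty)$ is integrable and log-concave, $G(0)>0$ and $p>0$, then
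$$\Big\{x:\ p\int_0^\infty g^{p-1}G(gx)\,\mathrm dg\ge G(0)\Big\}$$
is convex. Equivalently, $x\mapsto\big(\int_0^\infty g^{p-1}G(gx)\,\mathrm dg\big)^{-1/p}$ is a convex function with values in $[0,\infty]$.

**Theorem 3.2.** *Let $y\in\mathcal D^n$, and let $j$ be the dish of its first customer. As functions of $(d_i)_{i\in y}$, with coordinates in $(0,1]$:*

*(a) $L_y(d)^{-1/\alpha}$ is convex if $\beta\le4/5$;*

*(b) $(L_y(d)/d_j)^{-1/(\alpha+1)}$ is convex if $\beta\le5/7$.*

*Proof.* For $\epsilon>0$, let $G(z_0,z)=e^{-z_0}\prod_{i\in y}F_{n_i}(z_i+\epsilon)$ on the cone $\{0\le z_i\le z_0\text{ for all }i\in y\}$, and let $G=0$ elsewhere. This function is integrable, positive at the origin, and log-concave by Lemma 3.1. Apply Ball's theorem with $p=\alpha$ at the points $x=(1,d)$, and let $\epsilon\downarrow0$. By (3.1) this proves (a). For (b), replace $F_{n_j}(z)$ by $F_{n_j}(z)/z$ and take $p=\alpha+1$. ∎

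This property is not preserved when likelihoods are multiplied, so it does not make the posterior unimodal. It becomes effective after averaging over data from the model.

**Corollary 3.3.** *Assume (A). Let $d\ne d^*$ be a positive probability vector such that $u_i=d_i^*/d_i-1$ is bounded. Then*
$$\sum_yP^*(y)\,\mathbb E_d(S_u\mid y)>0.$$

*Proof.* By (1.1), $\mathbb E_d(S_u\mid y)$ is the derivative of $\log L_y$ at $d$ in the direction $d^*-d$. If a positive function $M$ has $M^{-1/p}$ convex, the tangent inequality gives
$$\partial_{d^*-d}\log M(d)\ge p\left[1-\big(M(d)/M(d^*)\big)^{1/p}\right].\tag{3.2}$$

Suppose that $\beta\le4/5$ and $\alpha>1$. Take $M=L_y$ and $p=\alpha$. Under $P^*$ the ratio $L_y(d)/L_y(d^*)$ has mean one. It is not constant, because the first customer has law $d$ in one model and $d^*$ in the other. By the strict Jensen inequality, the right side of (3.2) has positive mean.

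Suppose instead that $\beta\le5/7$. Take $M=L_y/d_j$ and $p=\alpha+1>1$. Now $M$ is the likelihood conditional on the first customer, so $M(d)/M(d^*)$ again has mean one. The right side of (3.2) has nonnegative mean. The remaining factor $d_j$ contributes $\sum_jd_j^*u_j=\sum_j(d_j^*-d_j)^2/d_j>0$. ∎

This corollary is the only point at which (A) enters the proof of Theorem 2.1.

## 4 Analysis of the Markov chains

We assume (B) until the proof of Proposition 2.5. Constants $c,C>0$ may change from line to line, and never depend on $R$ or on the state of a chain.

### 4.1 The coupling and the row kernels

To draw (1.3), let $\gamma_i$ be a $\mathrm{Gamma}(1-\beta_0,1)$ variable plus the first $c_i-1$ terms of a sequence of unit exponentials attached to dish $i$. Let $\gamma_+\sim\mathrm{Gamma}(\theta_0+I\beta_0,1)$, and put $\Gamma=\gamma_++\sum_i\gamma_i$ and $d_i=\gamma_i/\Gamma$. Two coupled chains share all the underlying random variables, which are refreshed at each sweep.

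Given $d$ and $d'$, pairs of rows are updated independently. For the conditional sampler we use a maximal coupling of the two row laws. For the other two samplers we draw corresponding entries by inversion from a common uniform variable. In the doubly conditional case, $g_r$ is a shared $\mathrm{Gamma}(\alpha,1)$ variable plus the first $|k_r|$ terms of a shared sequence of exponentials. This is the coupling in Section 2.3 of Bacallado et al. (2021).

There is $\lambda<1$, with $\lambda=0$ for the conditional sampler, such that the following properties hold uniformly in $y$ and in $d,d'\in[0,1]^{\mathcal D}$.

**(Q1)** $Q_{y,d}(k,k')$ depends on $d$ only through $(d_i)_{i\in y}$, has bounded first and second derivatives, and is at most $C\prod_{i\in y}d_i^{k_i'-1}$.

**(Q2)** Both $Q_{y,d}$ and its time reversal $Q^\dagger_{y,d}$ equal $1-\lambda$ times a Markov kernel with identical rows, plus $\lambda$ times another Markov kernel.

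**(Q3)** Coupled rows $k,k'$ differ after the update with probability at most $\lambda\mathbb 1(k\ne k')+C\|d-d'\|_\infty$.

To verify these, note that up to relabeling there are finitely many $y$. After cancelling one power of each $d_i$, every conditional probability involved is a ratio of polynomials in $d$, or in $gd_i$. Each denominator has nonnegative coefficients and a positive constant term, and $g$ has finite moments. This gives (Q1), and (Q3) for equal rows. For the conditional sampler, (Q2) and the rest of (Q3) are immediate. For the other two, all entries in both chains become $1$ when the uniforms are small enough and the gamma variables are bounded. The same holds for the reversed kernels: the doubly conditional kernel is reversible, and the reversal of a scan is the scan in the opposite order.

We will also use a concentration bound for (1.3). Each observed $d_i$ is a Beta variable whose parameters sum to $\theta_0+K\ge R$, and whose mean is $c_i/K+O(1/R)$. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). Hence
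$$\Pr\big(|d_i-c_i/K|>x+C/R\ \big|\ \mathbf k\big)\le2e^{-2Rx^2}.\tag{4.1}$$

### 4.2 The mean-field map

To an array we associate the empirical law $q$ of the pairs $(y_r,k_r)$. Let $q_t$ be this law after $t$ sweeps. For any law $q$ on pairs, define
$$\psi(q)_i=\frac{\sum_{y,k}q(y,k)k_i}{\sum_{y,k}q(y,k)|k|},\qquad\Phi(q)=qQ_{\psi(q)},$$
where $Q_d$ keeps $y$ fixed and moves $k$ by $Q_{y,d}$. The map $\Phi$ is Lipschitz by (Q1). It preserves the $y$-marginal, and it fixes $p^*$ because $\psi(p^*)=d^*$. Let $\mathcal Q$ be the set of laws with $y$-marginal $P^*$.

**Lemma 4.1.** *Under (A), $\Phi^t(q)\to p^*$ uniformly over $q\in\mathcal Q$.*

*Proof.* Let $q\in\mathcal Q$ and $d=\psi(q)$. We have $1\le|k|\le n$ and $k_i\le n_i$, and $k_i\ge1$ whenever the first customer eats dish $i$. It follows that
$$d_i^*/n\le d_i\le nd_i^*.$$
Thus $p_d/p^*$ is bounded above and away from zero. Also $p^*(k\mid y)\ge c\prod_{i\in y}(d_i^*)^{k_i-1}$. By (Q1), $\Phi$ therefore maps $\mathcal Q$ into a compact set $\mathcal Q_0=\{q\in\mathcal Q:q\le Cp^*\}$.

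On $\mathcal Q_0$ consider $H(q)=\mathrm{KL}(q\,\|\,p_{\psi(q)})$, which is continuous by dominated convergence. Put $\tilde q=\Phi(q)$. By (1.1),
$$\mathrm{KL}(\tilde q\,\|\,p_d)-H(\tilde q)=\mathbb E_{\tilde q}|k|\cdot\mathrm{KL}(\psi(\tilde q)\,\|\,d)\ge0.$$
The chain rule, (Q2) and the joint convexity of relative entropy then give
$$H(\tilde q)\le H(q)-(1-\lambda)\sum_yP^*(y)\,\mathrm{KL}\big(q(\cdot\mid y)\,\|\,p_d(\cdot\mid y)\big).$$
Suppose that $H(\tilde q)=H(q)$. Then $q(\cdot\mid y)=p_d(\cdot\mid y)$ for all $y$. With $u_i=d_i^*/d_i-1$, this implies
$$\sum_yP^*(y)\,\mathbb E_d(S_u\mid y)=\mathbb E_q|k|\sum_id_iu_i=0.$$
Corollary 3.3 forces $d=d^*$, and hence $q=p^*$.

So $H$ decreases strictly away from $p^*$, and it vanishes only there. On each compact set $\{H\ge h\}$ with $h>0$, the decrease is bounded away from zero. Hence $H\circ\Phi^t\to0$ uniformly, and compactness gives the claim. ∎

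**Lemma 4.2.** *For every $\delta>0$ there is $c>0$ such that, for large $R$ and every initial array,*
$$\Pr\big(\|q_1-\Phi(q_0)\|>\delta\big)\le e^{-cR}.$$
*Under (A) there is also $t_0$, independent of $R$, such that $\Pr(\|q_t-p^*\|>\delta)\le e^{-cR}$ for all $t\ge t_0$.*

*Proof.* Choose a finite set of values of $y$ with $P_R$-mass at least $1-\delta/4$ for large $R$. The other values contribute at most $\delta/2$ to the norm. On the finite set only finitely many coordinates of $d$ matter. Apply (4.1) to these coordinates, then (Q1), and then Hoeffding's inequality to the independent row updates. This proves the first claim.

Any $q_0$ is within $\|P_R-P^*\|$ of $\mathcal Q$. Since $\Phi$ is Lipschitz, the first claim and Lemma 4.1 give the second claim at some fixed time $t_0$. For later $t$, apply the Markov property at time $t-t_0$. ∎

### 4.3 Linear stability

Let $\mathcal X$ be the space of summable arrays $x(y,k)$ with $\sum_kx(y,k)=0$ for all $y$. Write $Q=Q_{d^*}$, and let $\dot Q[v]$ be the derivative of $Q_d$ at $d^*$ in the direction $v$. The derivative of $\Phi$ at $p^*$ along $\mathcal X$ is
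$$Ax=xQ+Bx,\qquad Bx=p^*\dot Q[\dot\psi x],\qquad(\dot\psi x)_i=\frac1\kappa\sum_{y,k}x(y,k)\,(k_i-d_i^*|k|).$$
By (Q1),
$$\sum_k|(Bx)(y,k)|\le CP^*(y)\|x\|.\tag{4.2}$$

**Lemma 4.3.** *For all parameter values, the spectral radius $r(A)$ on $\mathcal X$ is less than one. For the conditional sampler, $r(A)\le\rho$.*

*Proof.* By (Q2), $\|xQ\|\le\lambda\|x\|$ on $\mathcal X$, and by (4.2), $B$ is compact. Every spectral value $\zeta$ with $|\zeta|>\lambda$ is therefore an eigenvalue. Let $x\ne0$ be a complex eigenvector.

The equation $\zeta x-xQ=Bx$, taken for each $y$ separately, gives $\sum_k|x(y,k)|\le C_xP^*(y)$. Since $\mathbb E_{P^*}n_i=nd_i^*$, the sequence $u_i=(\dot\psi x)_i/d_i^*$ is bounded. It satisfies $\sum d_i^*u_i=0$. Put $S=S_u$. We have $S\ne0$, since otherwise $\zeta x=xQ$.

Differentiating $p_dQ_d=p_d$ in the direction $(d_i^*u_i)$ gives $Bx=p^*\cdot(S-Q^\dagger S)$. Write $x=p^*\varphi$. Then $\mathbb E(\varphi\mid y)=0$ and
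$$\zeta\varphi-S=Q^\dagger(\varphi-S).\tag{4.3}$$
For each $y$, the kernel $Q^\dagger$ contracts oscillations by the factor $\lambda$, so (4.3) shows that $\varphi$ is bounded. In $L^2(p^*)$, the definition of $u$ yields
$$\langle\varphi,S\rangle=\kappa\sum_id_i^*|u_i|^2=\|S\|_2^2.\tag{4.4}$$
Let $S^\circ=S-\mathbb E(S\mid y)$, so that $\langle S^\circ,S\rangle=\|S^\circ\|_2^2\le\rho\|S\|_2^2$.

For the conditional sampler, (4.3) reads $\zeta\varphi=S^\circ$. Then (4.4) gives $0\le\zeta\le\rho$.

In general, suppose that $|\zeta|\ge1$. By (4.4), $\varphi-S$ is orthogonal to $S$, and so
$$\|Q^\dagger(\varphi-S)\|_2=\|\zeta(\varphi-S)+(\zeta-1)S\|_2\ge\|\varphi-S\|_2.$$
By (Q2) and the equality case of Jensen's inequality, $\varphi-S$ must be a function of $y$ alone. Hence $\varphi=S^\circ$, and (4.4) contradicts $\rho<1$. ∎

### 4.4 Contraction of the coupling

Let $U$ be the number of rows in which two arrays differ. We cannot expect $U$ to contract by itself, since linear stability relies on cancellation between rows. We use this cancellation for frequent values of $y$. The remaining rows are too few to sustain a discrepancy.

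**Lemma 4.4.** *Let $\max(\lambda,r(A))<\sigma<1$. There are $\delta,C>0$ and a function $W$ of the two arrays, with $U/C\le W\le CU$, such that the following holds for large $R$. If both empirical laws $q,q'$ are within $\delta$ of $p^*$, then one coupled sweep gives*
$$\mathbb EW_{\rm new}\le\sigma W+C.$$

*Proof.* Choose $\max(\lambda,r(A))<\sigma_1<\sigma_2<\sigma$, and an equivalent norm $|\cdot|$ on $\mathcal X$ with $|Ax|\le\sigma_1|x|$. For $\eta\in(0,1)$, choose a finite set $\mathcal Y$ with $P^*(\mathcal Y^c)<\eta$. Then $P_R(\mathcal Y^c)\le\eta$ for large $R$. In the estimates below, $C$ is independent of $\eta$ and $\delta$, while $C_\eta$ may depend on $\eta$.

Let $D\in\mathcal X$ be the restriction of $R(q-q')$ to $y\in\mathcal Y$, and put $X=|D|$. Let $V$ be the number of differing rows with $y_r\notin\mathcal Y$. Let $b=c-c'$ be the difference of the column sums. Then
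$$\|R(q-q')-D\|\le2V,\qquad\|b\|\le C(X+V)\le CU.$$

*The weights.* Put $\Delta=R(d-d')$. We have the identity
$$\Delta_i=\frac R\Gamma\big[\gamma_i-\gamma_i'-d_i'(\Gamma-\Gamma')\big].$$
Here $\|\gamma-\gamma'\|$ is a sum of $\|b\|$ unit exponentials, and $R/\Gamma$ has bounded fourth moment. Therefore
$$\mathbb E\|\Delta\|^2\le C\|b\|^2.\tag{4.5}$$
The variables $\gamma_i-\gamma_i'$ and $\Gamma-\Gamma'$ have means $b_i$ and $\sum_jb_j$, and variances at most $\|b\|$. For large $R$, the variables $R/\Gamma$, $d_i$ and $d_i'$ are within $C\delta$ of $1/\kappa$, $d_i^*$ and $d_i^*$ in $L^4$. Since $(b_i-d_i^*\sum_jb_j)/\kappa$ is the $i$th coordinate of $\dot\psi(R(q-q'))$, we obtain
$$\mathbb E\big|\Delta_i-\dot\psi(R(q-q'))_i\big|\le C\delta\|b\|+C\sqrt{\|b\|}.\tag{4.6}$$

*The rows.* From (Q3) and (4.5),
$$\mathbb EV_{\rm new}\le\lambda V+C\eta(X+V),\qquad\mathbb EU_{\rm new}\le\lambda U+C(X+V).\tag{4.7}$$
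Given $d,d'$, the mean of $D_{\rm new}$ is the restriction to $\mathcal Y$ of $DQ_d+Rq'(Q_d-Q_{d'})$. We pass from $D_{\rm new}$ to $AD$ in four steps, bounding each error in expected norm.

1. Replace $D_{\rm new}$ by its conditional mean. Each of its finitely many coordinates is a sum of independent $\{-1,0,1\}$-valued variables, with variance at most $\mathbb E(U_{\rm new}\mid d,d')$. The error is at most $C_\eta\sqrt U$.

2. Replace this mean by the restriction of $DQ+p^*\dot Q[\Delta]$. By (Q1), the error is at most $Ce(\|D\|+\|\Delta\|)$, where $e=\delta+\sum_i(|d_i-d_i^*|+|d_i'-d_i^*|)$ and the sum is over dishes occurring in $\mathcal Y$. As $\mathbb Ee^2\le C_\eta\delta^2$, the expected error is at most $C_\eta\delta(X+V)$.

3. Replace $\Delta$ by $\dot\psi D$. By (4.6), the error is at most $C_\eta\delta(X+V)+C_\eta\sqrt U+CV$.

4. Remove the restriction to $\mathcal Y$. By (4.2), the error is at most $C\eta X$.

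Taking $\delta$ small enough in terms of $\eta$, we conclude that
$$\mathbb EX_{\rm new}\le(\sigma_1+C\eta)X+CV+C_\eta\sqrt U.\tag{4.8}$$
Set $W=X+aV+a'U$. Choose $a$ large, then $a'>0$ small, and then $\eta$ small. Inequalities (4.7) and (4.8) give $\mathbb EW_{\rm new}\le\sigma_2W+C_\eta\sqrt U$. The last term is at most $(\sigma-\sigma_2)W$ plus a constant. ∎

### 4.5 Proof of Theorem 2.1

Since $W\le CR$ always, Lemmas 4.2 and 4.4 give $\mathbb EW_{t+1}\le\sigma\mathbb EW_t+C$ for $t\ge t_0$. Hence, from any two initial arrays,
$$\mathbb EU_t\le C(R\sigma^t+1),\qquad t\ge0.\tag{4.9}$$

**Part (ii).** Let $t_1=\lceil\log R/\log(1/\sigma)\rceil$. There is a constant $M$ such that $U_{t_1}\le M$ with probability at least $1/2$. Given this event, (4.5) shows that the next weights satisfy $\|d-d'\|\le C/R$ with probability at least $1/2$. By (Q3), all rows then agree with probability at least
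$$(1-\lambda-C/R)^M(1-C/R)^R\ge c.$$
Thus the chains meet within $t_1+1$ sweeps with probability bounded away from zero, whatever their initial states. They remain equal afterwards. Repeating the argument gives the tail bound, and the coupling inequality gives the bound on $t_{\rm mix}$.

**Upper bound in (i).** For the conditional sampler, $\sigma$ can be any number in $(\rho,1)$. By (4.5) and (4.9), the weights drawn in sweep $t+1$ satisfy $\mathbb E\|d-d'\|\le C(\sigma^t+1/R)$.

If $k_i>1$, then $p_d(k\mid y)$ is $d_i$ times a bounded Lipschitz function of $d$. Under the maximal coupling, the $i$th entries of a pair of rows therefore differ with probability at most
$$\sum_{k:\,k_i>1}\big|p_d(k\mid y)-p_{d'}(k\mid y)\big|\le C\big(|d_i-d_i'|+d_i\|d-d'\|\big).$$
Let $m_i\le R$ be the number of restaurants serving dish $i$. Summing over rows and then over observed dishes, the column differences after sweep $t+1$ satisfy
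$$\mathbb E\sum_i\frac{|b_i|}{\sqrt{m_i}}\le C\sqrt R\;\mathbb E\|d-d'\|.$$

The total variation distance between $\mathrm{Gamma}(a,1)$ and $\mathrm{Gamma}(a+1,1)$ is at most $1/(2\sqrt a)$. Moreover, $c_i-\beta_0\ge(1-\beta_0)m_i$ in both chains. The two Dirichlet laws in the following sweep are thus within $C\sum_i|b_i|/\sqrt{m_i}$ of each other. The next array depends only on the Dirichlet draw, so
$$\big\|\mathcal L(\mathbf k_{t+2})-\mathcal L(\mathbf k'_{t+2})\big\|_{\rm TV}\le C\big(\sqrt R\,\sigma^t+R^{-1/2}\big).\tag{4.10}$$
Letting $\sigma\downarrow\rho$ proves the upper bound.

**Lower bound in (i).** We follow the Markov chain $d^{(0)},d^{(1)},\dots$ of weights. Let $T_R(d)$ be $\psi$ applied to the law $P_R(y)p_d(k\mid y)$. Hoeffding's inequality, (4.1) and a union bound over at most $nR$ observed dishes show that, with probability $1-o(1)$,
$$\|d^{(t+1)}-T_R(d^{(t)})\|_\infty\le R^{-1/2}\log R\qquad\text{for all }t\le R.\tag{4.11}$$
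Define an operator on $\ell^\infty$ by
$$(Jv)_i=\kappa^{-1}\,\mathbb E\,\mathrm{Cov}\big(k_i-d_i^*|k|,\ S_{v/d^*}\mid y\big).$$
It is the derivative at $d^*$ of the map obtained from $T_R$ by replacing $P_R$ with $P^*$. By (Q1), $T_R(d^*)\to d^*$ and
$$\begin{aligned}&\|T_R(d)-T_R(d')-J(d-d')\|_\infty\\&\qquad\le C\big(\|P_R-P^*\|+\|d-d^*\|_\infty+\|d'-d^*\|_\infty\big)\|d-d'\|_\infty.\end{aligned}\tag{4.12}$$

As in Lemma 4.3, (Q1) gives $|(Jv)_i|\le Cd_i^*\|v\|_\infty$. Hence $J$ is compact, and it maps $\ell^\infty$ into the Hilbert space $\{v:\sum v_i=0,\ \sum v_i^2/d_i^*<\infty\}$. On that space $J$ is compact, self-adjoint and nonnegative, with quadratic form $\kappa^{-1}\mathbb E\,\mathrm{Var}(S_{v/d^*}\mid y)$. Its norm there is $\rho$.

It follows that $\ell^\infty=E_1\oplus E_2$, where both subspaces are closed and invariant, $J=\rho$ on $E_1\ne\{0\}$, and $J$ has spectral radius below $\rho$ on $E_2$. Choose an equivalent norm $|v|=\max(|v_{E_1}|,|v_{E_2}|)$ in which $J$ has norm $\rho_2<\rho$ on $E_2$. Fix a small $\eta>0$ with $\rho_2+\eta<\rho-\eta$ and $\rho+\eta<1$. Consider the cone $\{|v_{E_2}|\le|v_{E_1}|\}$. If $v$ lies in this cone and $|w-Jv|\le\eta|v|$, then $w$ lies in the cone and $|w|\ge(\rho-\eta)|v|$.

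Take $a>0$ so small that, for large $R$, the remainder in (4.12) has norm at most $(\eta/2)|d-d'|$ on the ball $|d-d^*|\le2a$. Start one chain at $d^*+av$, with $v\in E_1$ and $|v|=1$. This is a probability vector if $a$ is small, since $|v_i|\le Cd_i^*$ and $\sum v_i=0$. Start a second chain in stationarity. By Lemma 4.2 and (4.1), its initial value tends to $d^*$ in probability.

Couple the two trajectories in any way. Each satisfies (4.11) with probability $1-o(1)$, and on that event
$$|d^{(t+1)}-d^*|\le(\rho+\eta)|d^{(t)}-d^*|+o(1).$$
So both trajectories remain in the ball. Their initial difference lies in the cone and has norm at least $a/2$, with probability $1-o(1)$. By induction, the difference remains in the cone with norm at least $(a/2)(\rho-\eta)^t$, as long as
$$(\rho-\eta)^t\ge R^{-1/2+\eta}.\tag{4.13}$$
Indeed, in this range the noise in (4.11) is negligible compared with the difference.

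Thus, under every coupling, the two chains differ at such a time $t$ with probability $1-o(1)$. The law of $d^{(t)}$ is therefore at distance $1-o(1)$ from stationarity. So is the law of the array from which $d^{(t)}$ was drawn, which has undergone $t-1$ sweeps from a random initial array. By convexity, some fixed initial array does at least as badly. Letting $\eta\downarrow0$ in (4.13) proves (i).

**Part (iii).** The Dirichlet forms per sweep of the conditional, doubly conditional and collapsed samplers are, respectively,
$$\mathcal E_1=\mathbb E\,\mathrm{Var}(h\mid d),\qquad\mathcal E_2=\mathbb E\,\mathrm{Var}(h\mid d,g),\qquad\mathcal E_3=\sum_{r,i}\mathbb E\,\mathrm{Var}(h\mid\mathbf k_{-(r,i)}).$$
Here $h=h(\mathbf k)$, and moments are taken under the augmented posterior.

The second eigenvalue of the conditional sampler, raised to the power $t+2$, is at most the right side of (4.10). Taking $t=t_1$ shows that it is at most $\sqrt\sigma+o(1)$. Hence $\mathcal E_1\ge c\,\mathrm{Var}(h)$.

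Given $d$, the doubly conditional update is a product of reversible kernels whose nontrivial eigenvalues lie in $[0,\lambda]$. This gives $\mathcal E_2\ge(1-\lambda)\mathcal E_1$. Given $(d,g)$ the entries are independent, so the Efron–Stein inequality gives
$$\mathcal E_2\le\sum_{r,i}\mathbb E\,\mathrm{Var}(h\mid\mathbf k_{-(r,i)},d,g)\le\mathcal E_3.$$
All three spectral gaps are therefore bounded away from zero. ∎

### 4.6 Proofs of Theorem 2.4 and Proposition 2.5

*Proof of Theorem 2.4.* Let $d^*$ be the weights of $\mu$. Almost surely, (B) holds, $\hat d\to d^*$, and the empirical law $q$ of the true pairs $(y_r,k_r)$ converges to $p^*$. Thus $\|q-p_{\hat d}\|\to0$. This statistic does not depend on how the dishes are labeled. A posterior draw has the same joint law with the data as the true array, so its empirical law also converges to $p^*$ in probability. The same is true of the prescribed initial array, by the argument of Lemma 4.2.

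Couple the chain with a stationary copy. By Lemma 4.3, $\Phi$ contracts a neighborhood of $p^*$ in $\mathcal Q$ toward $p^*$, in a suitable equivalent norm. Together with (B) and the first part of Lemma 4.2, this shows that for any fixed $\delta>0$, both empirical laws stay within $\delta$ of $p^*$ for $R$ sweeps with probability $1-o(1)$.

Take $\delta$ from Lemma 4.4, which does not use (A). Run the proof of Theorem 2.1(ii), stopping when either chain leaves this neighborhood. In each block of $O(\log R)$ sweeps, the chains meet or one of them leaves with conditional probability at least $c>0$, where the constants depend on $\mu$. The number of blocks before time $\min(t_R,R)$ tends to infinity. The chains have therefore met by then with probability $1-o(1)$, and the coupling inequality completes the proof. ∎

*Proof of Proposition 2.5.* Let $G_n(x)$ be the likelihood of a restaurant in which all $n$ customers eat one dish of weight $x$. The numbers $f$ satisfy
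$$\sum_nf(n,k)\frac{s^n}{n!}=\frac{(1-(1-s)^\beta)^k}{\beta^kk!},$$
and consequently
$$1+\sum_{n\ge1}(\theta)_{n\uparrow1}G_n(x)\frac{s^n}{n!}=\big(1-x+x(1-s)^\beta\big)^{-\alpha}.$$
For $0<x<1$ the right side is analytic off $[1,\infty)$. Near $s=1$ it equals
$$(1-x)^{-\alpha}-\alpha x(1-x)^{-\alpha-1}(1-s)^\beta+O(|1-s|^{2\beta}).$$
By the transfer theorem of Flajolet and Odlyzko (1990), the error term contributes $O(n^{-1-2\beta})$ to the $n$th coefficient, while $(1-s)^\beta$ contributes a term of order $n^{-1-\beta}$. So $G_n(x)\sim a_nx(1-x)^{-\alpha-1}$, with $a_n>0$ independent of $x$. Hence
$$G_n(x)G_n(1-x)\sim a_n^2\,(x(1-x))^{-\alpha},$$
and we can fix $n$ with $G_n(1/4)G_n(3/4)>G_n(1/2)^2$.

The posterior density of $(d_1,d_2)$ is proportional to
$$(d_1d_2)^{-1-\beta_0}\,d_+^{\theta_0+2\beta_0-1}\big[G_n(d_1)G_n(d_2)\big]^{R/2}.$$
This function is integrable already for $R=2$. Since $G_n$ is increasing, the bracket is at most $G_n(1/2)^2$ on the diagonal $d_1=d_2$. By continuity, some strip $|d_1-d_2|\le\eta$ has posterior probability at most $e^{-cR}$.

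By (4.1), outside an event of probability $e^{-cR}$, the difference $c_1-c_2$ has the sign of $d_1-d_2$ and exceeds $n$ in absolute value. Let $h$ be the sign of $c_1-c_2$. By symmetry $h$ has mean zero, so $\mathrm{Var}(h)\to1$. On the other hand, $\mathcal E_2\le\mathcal E_1\le Ce^{-cR}$. A collapsed update changes $c_1-c_2$ by less than $n$, so $\mathcal E_3\le CRe^{-cR}$. ∎

## 5 Conclusions

Under (A), and for many samples of fixed size from the model, the conditional and doubly conditional samplers reach the posterior in $O(R\log R)$ operations from any initial state. The same budget, in expectation, yields unbiased estimates. The mixing time of the conditional sampler is of order $n^\beta\log R$ when $R\to\infty$ first. These guarantees depend on the agreement between the data and the model, as Proposition 2.5 shows.

Several questions remain. Outside (A), and in particular for $\beta>4/5$, we have proved rapid convergence only from a data-driven start. The constants $5/7$ and $4/5$ come from the coefficient inequalities in Lemma 3.1, and we do not claim that they mark a transition. A proof of Corollary 3.3 for the remaining parameters would extend Theorem 2.1 to them without other changes. Our estimates do not say how large $R$ must be in terms of $n$, and they do not cover a small number of very large samples. For the collapsed sampler we have bounded the relaxation time, but we have not shown logarithmic mixing. Finally, it would be useful to know whether the convexity in Theorem 3.2 has a counterpart for deeper hierarchies.
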